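# A cycle condition for exponential elimination of network SIS epidemics by decentralised adaptive-gain control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the decentralised adaptive-gain controllers of Walsh, Ye, Anderson and Sun eliminate a Susceptible–Infected–Susceptible (SIS) epidemic from a strongly connected network. Node $i$ has recovery rate $d_i$ and infected fraction $x_i$, and its gain is driven by $\alpha_ix_i^p$, with $\alpha_i>0$ and a common exponent $p\ge1$. Elimination was known to be exponential for $p=1$, and simulations suggested that this fails for $p>1$. We determine exactly how far the result for $p=1$ extends. Infection rate control is exponentially fast for all infection rates on a given graph, and all initial states, if and only if either $p<2$, or $p=2$ and $\sum 1/\alpha_i\le4\sum 1/d_i$ around every cycle (self-loops included), with strict inequality for at least one cycle. If $p=2$, every inequality is strict, and control starts at an endemic equilibrium whose entries are bounded away from $0$ and $1$, the exponential rate has a lower bound that does not otherwise depend on the infection rates. We then prove lower bounds for $p\ge2$ that hold from every nonzero initial state. One node that sustains the disease by itself, and adapts sufficiently slowly, forces all nodes to decay as $t^{-1/(p-1)}$. Under recovery rate control, the same decay occurs for every fixed tuning once the infection rates are scaled up enough.

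## 1. Introduction

The SIS model describes diseases from which individuals recover without immunity. In its networked form [1], each node is a population and the edges carry infection between populations. The disease dies out if a reproduction number $\mathcal R_0$ is at most $1$, and becomes endemic otherwise. A basic control problem is to remove an endemic disease when the infection rates are unknown and each node measures only its own infected fraction.

Static local feedback of the kind studied in [2] lowers the endemic level but does not remove the disease. Adaptive gains can remove it. Xu et al. [3] raised each recovery rate in proportion to the integral of the local infected fraction, and proved elimination with finite cumulative infection. Local updates driven by a power of the state were studied for linear plants in [4]. Walsh, Ye, Anderson and Sun [5] applied a gain driven by $\alpha_ix_i^p$ to either the infection rates or the recovery rate of each node. For every positive integer $p$, they proved that the disease is eliminated and that all gains have positive, finite limits.

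The speed of elimination is less well understood. For $p=1$, the limiting reproduction number satisfies $\mathcal R_\infty<1$, so convergence is exponential [5, Proposition 3]. For $p>1$, that proposition gives only $\mathcal R_\infty\le1$. The gain bound in [5, Proposition 1] forces $\mathcal R_\infty<1$ if the $\alpha_i$ are large enough for the particular network and positive initial state, but it gives no tuning valid for unknown networks or small outbreaks. Simulations in [5] suggested that $\mathcal R_\infty=1$ for $p>1$, with decay $1/t$ for $p=2$, and the question was left open. The distinction matters, because decay at rate $1/t$ produces infinite cumulative infection.

In this paper, we answer this question. We first consider infection rate control with unknown infection rates on a given strongly connected graph. Exponential elimination is guaranteed for every tuning when $1\le p<2$, and for no tuning when $p>2$. When $p=2$, it is guaranteed exactly when

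$$\sum_{i\in\mathcal C}\frac1{\alpha_i}\le4\sum_{i\in\mathcal C}\frac1{d_i}$$

for every cycle $\mathcal C$, with at least one inequality strict (Theorem 1). In particular, the local rule $\alpha_i>d_i/4$ excludes $\mathcal R_\infty=1$ on every network. If this rule holds with a fixed margin and control starts at the endemic equilibrium, we obtain an exponential rate independent of the size and structure of the network (Theorem 2). This rate depends only on the margin and on bounds for the recovery rates and the endemic levels.

We then fix the network, take $p\ge2$, and prove lower bounds from every nonzero initial state. It was observed numerically in [5, Section 3.3] that one node with small $\alpha_i$ can slow down all the others. We show that if this node sustains the disease alone and its $\alpha_i$ is small enough, every node decays as $t^{-1/(p-1)}$ (Theorem 3). Recovery rate control has no counterpart of the rule $\alpha_i>d_i/4$: every fixed tuning gives this slow decay for a sufficiently contagious disease (Theorem 4).

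Whether the limiting gain of an adaptive controller is itself stabilising is a classical question [6, 7]. Feedback that drives a spreading process to its threshold is also familiar from self-organised criticality [8]. Our tools are standard. They are the Riccati argument behind the constant $1/4$ in oscillation theory [9], comparison for cooperative systems [10], cycle decompositions and node potentials [11], and a maximum principle for a logarithmic derivative, in the spirit of [12]. To our knowledge, the four theorems are new.

Section 2 sets out the model. Section 3 treats exponential elimination, Section 4 proves the lower bounds on a given network, and Section 5 concludes.

### 1.1. Notation

Vector and matrix inequalities are entrywise, and $x<y$ means strict inequality in every entry. We write $\|\cdot\|$ for the maximum norm and $\Xi_n=[0,1]^n$. The diagonal matrices formed from vectors $x$ and $g$ are $X$ and $G$. The spectral radius and spectral abscissa are $\rho(\cdot)$ and $s(\cdot)$. The letter $C$ denotes a constant that may change from line to line.

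### 1.2. Metzler Matrices

A square matrix $Q$ is Metzler if its off-diagonal entries are nonnegative. We use the following standard facts, see e.g. [13].

1. The number $s(Q)$ is an eigenvalue with a nonnegative eigenvector. It is nondecreasing in the entries of $Q$, at most the largest row sum, and at least the spectral abscissa of any principal submatrix.
2. If $Q$ is irreducible, then $s(Q)$ is simple and every other eigenvalue has smaller real part. Its right and left eigenvectors $u,w$ are positive, and we normalise them by $\mathbf 1_n^\top u=w^\top u=1$. Moreover $e^{(Q-s(Q)I_n)t}\to uw^\top$. Passing to a proper principal submatrix, or to a different Metzler matrix $Q'\le Q$, strictly lowers $s$.
3. For positive diagonal $D$ and irreducible $M\ge0$, the numbers $s(-D+M)$ and $\rho(D^{-1}M)-1$ have the same sign.

A simple eigenvalue $\lambda$ and its normalised eigenvectors depend smoothly on the matrix, with $\dot\lambda=w^\top\dot Qu$.

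### 1.3. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph on $n\ge2$ nodes, possibly with self-loops. Let $\mathcal B(\mathcal G)$ be the set of nonnegative matrices with $b_{ij}>0$ exactly when $(j,i)\in\mathcal E$. A *cycle* is a simple directed cycle or a self-loop. A *walk* is a sequence of one or more nodes, possibly repeated, each joined to the next by an edge.

A *circulation* assigns a number $f_{ij}\ge0$ to each edge $(j,i)$, so that $\sum_jf_{ij}=\sum_jf_{ji}=:f_i$ for all $i$. Every circulation is a combination of unit flows around cycles with coefficients $\mu_{\mathcal C}\ge0$ [11]. It is positive on every edge if and only if all $\mu_{\mathcal C}$ can be chosen positive. To obtain such a choice, subtract a small flow around every cycle and decompose the remainder.

## 2. Controlled SIS Network Model and Problem Motivation

This section recalls the controller of [5], collects its basic properties, and explains why $p=2$ is special.

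### 2.1. The Adaptive-Gain SIS Network Model

Let $D=\operatorname{diag}(d_1,\dots,d_n)$ and $F(M,x)=-Dx+(I_n-X)Mx$. Under infection rate control, the dynamics are

$$\dot x=F(GB,x),\qquad \dot g_i=-\alpha_ix_i^pg_i,\qquad g_i(0)=1. \tag{1}$$

Recovery rate control is treated in Section 4.2. We make two standing assumptions.

**Assumption 1.** The graph $\mathcal G$ is strongly connected, $B\in\mathcal B(\mathcal G)$, every $d_i$ is positive, $\mathcal R_0=\rho(D^{-1}B)>1$, and $x(0)\in\Xi_n\setminus\{\mathbf 0_n\}$.

**Assumption 2.** The exponent $p\ge1$ is real, and $\alpha_i>0$ for every $i$.

The uncontrolled system $\dot x=F(B,x)$ then has a unique endemic equilibrium $x^*$, with $\mathbf 0_n<x^*<\mathbf 1_n$ [1]. Write

$$d_-=\min_id_i,\qquad d_+=\max_id_i,\qquad b_+=\max_i\sum_jb_{ij},\qquad \gamma=\frac{d_-}{2b_+}.$$

Since $1<\mathcal R_0\le b_+/d_-$, we have $\gamma<1/2$. Solutions remain in $\Xi_n\times(0,1]^n$ and satisfy

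$$\dot x_i\ge-(d_++b_+)x_i+g_i\sum_jb_{ij}x_j. \tag{2}$$

Strong connectivity, and the fact that $\dot x_i=-d_i$ when $x_i=1$, give $\mathbf 0_n<x(t)<\mathbf 1_n$ for $t>0$.

On $\Xi_n$, the function $F_i$ is nondecreasing in $M$ and in $x_j$ for $j\ne i$. The usual comparison principle therefore applies [10]. Namely, if $0\le M(t)\le M'(t)$, $\dot x=F(M,x)$ and $\dot y\ge F(M',y)$, with $x,y$ taking values in $\Xi_n$, then the inequality $x\le y$ is preserved forward in time.

The first lemma is a quantitative form of [5, Theorem 2].

**Lemma 1.** *For the system in Eq. (1), there is a constant $C$, depending only on $D$, $B$ and $p$, such that*

$$\int_0^\infty x_i^p\,dt\le C\Big(1+\frac1{\min_j\alpha_j}\Big)\quad\text{for all }i.$$

*Consequently $x(t)\to\mathbf 0_n$ and $g(t)\to\bar g>\mathbf 0_n$.*

*Proof.* Let $T_i\le\infty$ be the time at which $g_i$ reaches $\gamma$. Then $\int_0^{T_i}x_i^p\,dt\le\log(1/\gamma)/\alpha_i$. After $T_i$, we have $\dot x_i\le-d_-x_i+\gamma(Bx)_i$.

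Fix $T<\infty$ and put $Y=\max_j\|x_j\|_{\mathcal L^p(0,T)}$. If $T_i<T$, variation of constants and Young's convolution inequality give $\|x_i\|_{\mathcal L^p(T_i,T)}\le(pd_-)^{-1/p}+Y/2$. Hence

$$Y\le2\Big(\frac{\log(1/\gamma)}{\min_j\alpha_j}\Big)^{1/p}+2(pd_-)^{-1/p}.$$

Letting $T\to\infty$ proves the bound, and with it $\bar g>\mathbf 0_n$. Since $\dot x$ is bounded, Barbalat's lemma gives $x\to\mathbf 0_n$. ∎

Define

$$\lambda(t)=s(-D+G(t)B),\qquad \bar Q=-D+\bar GB,\qquad \mathcal R_\infty=\rho(D^{-1}\bar GB).$$

**Lemma 2.** *Let $u,w$ be the positive eigenvectors of $\bar Q$. Then $x/(\mathbf 1_n^\top x)\to u$ and $\dot x_i/x_i\to s(\bar Q)$ for all $i$. Hence $\mathcal R_\infty\le1$, and $x$ decays exponentially if and only if $\mathcal R_\infty<1$.*

*Proof.* We have $\dot x=A(t)x$ with $A(t)=-D+(I_n-X)GB\to\bar Q$. For fixed $T$, the transition matrix over $[t,t+T]$ therefore tends to $e^{\bar QT}$. With $\hat x=x/(\mathbf 1_n^\top x)$, this gives

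$$\hat x(t+T)-\frac{e^{\bar QT}\hat x(t)}{\mathbf 1_n^\top e^{\bar QT}\hat x(t)}\to\mathbf 0_n\quad\text{as }t\to\infty.$$

As $T\to\infty$, the quotient tends to $u$ uniformly over the unit simplex, because $w>\mathbf 0_n$. Thus $\hat x\to u$, and $\dot x_i/x_i=(A\hat x)_i/\hat x_i\to s(\bar Q)$. Since $x$ is bounded, $s(\bar Q)\le0$. The last claim follows from $t^{-1}\log x_i(t)\to s(\bar Q)$. ∎

We call a trajectory *slow* if $\mathcal R_\infty=1$. It *has order* $t^{-q}$ if $t^qx(t)$ converges to a positive vector.

### 2.2. Problem Motivation

The following informal calculation is not used in any proof. Take one population with $p=2$, and put $\lambda=gb-d$. Near $x=\lambda=0$, the leading terms are

$$\dot x=x(\lambda-dx),\qquad \dot\lambda=-\alpha dx^2.$$

In the time variable $\tau=\int x\,dt$, they become the damped oscillator $x''+dx'+\alpha dx=0$.

If $\alpha>d/4$, the oscillator is underdamped, so $x$ reaches zero at finite $\tau$ with $\lambda<0$. The cumulative infection is then finite. If $\alpha\le d/4$, both $x$ and $\lambda$ can remain positive for ever. On a network, the coefficients of the oscillator depend on the unknown limiting gains and eigenvectors. Our task is to find a condition that involves neither.

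## 3. Exponential Elimination with Unknown Infection Rates

In this section, the graph, recovery rates and tuning are given, while the infection rates are arbitrary.

**Problem 1.** Find all $p$ and $\alpha_1,\dots,\alpha_n$ for which the system in Eq. (1) eliminates the disease exponentially fast, for every $B$ and $x(0)$ satisfying Assumption 1.

Call $\bar B\in\mathcal B(\mathcal G)$ *critical* if $s(-D+\bar B)=0$. With $u,w$ the positive eigenvectors of $-D+\bar B$, define

$$a=\sum_iw_id_iu_i^2,\qquad c=\sum_i\alpha_iw_id_iu_i^{p+1}. \tag{3}$$

For $p\ge2$, set $c_0=c$ if $p=2$, and $c_0=0$ if $p>2$.

### 3.1. Properties of Slow Trajectories

We begin with a necessary condition for slow convergence, together with exact asymptotics.

**Proposition 1 (Order of a slow trajectory).** *Consider a slow trajectory of Eq. (1), and let $u,w,a,c$ correspond to the critical matrix $\bar GB$. Then $p\ge2$, and the following hold.*

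1. *If $p=2$, then $a^2\ge4c$ and $tx(t)\to u/\kappa$, where $\kappa$ is a root of $\kappa^2-a\kappa+c=0$.*
2. *If $p>2$, then either $tx(t)\to u/a$ and $\lambda/\|x\|\to0$, or*
$$t^{1/(p-1)}x(t)\to\Big(\frac a{(p-1)c}\Big)^{1/(p-1)}u.$$

*In every case $\int_0^\infty x_i\,dt=\infty$ for all $i$.*

*Proof.* Put $z=w^\top x$, so that $x/z\to u$ by Lemma 2. Let $u(t),w(t)$ be the positive eigenvectors of $-D+G(t)B$. They converge to $u,w$. From $w^\top\bar Q=\mathbf 0_n^\top$ we obtain

$$\dot z=\sum_iw_i(g_i-\bar g_i)(Bx)_i-\sum_iw_ix_ig_i(Bx)_i,$$

$$\lambda\,w^\top u(t)=\sum_iw_i(g_i-\bar g_i)(Bu(t))_i.$$

The weights $w_i(g_i-\bar g_i)$ are positive, and both $(Bx)_i/z$ and $(Bu(t))_i$ tend to $(Bu)_i>0$. Thus $\lambda>0$, and the first sum in $\dot z$ equals $(1+o(1))\lambda z$. Since $\bar GBu=Du$, the second sum equals $(a+o(1))z^2$. Also $\dot\lambda=-\sum_i\alpha_ix_i^pw_i(t)g_i(Bu(t))_i$. Therefore

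$$\dot z=z\big[(1+o(1))\lambda-(a+o(1))z\big],\qquad \dot\lambda=-(c+o(1))z^p. \tag{4}$$

Eventually $\dot z\ge-2az^2$, so $1/z$ grows at most linearly and $\tau=\int_0^tz\to\infty$. This proves the final claim. The positive ratio $m=\lambda/z$ satisfies

$$\frac{dm}{d\tau}=-(1+o(1))m^2+(a+o(1))m-(c+o(1))z^{p-2}.$$

If $p<2$, the right side tends to $-\infty$, which contradicts $m>0$. Hence $p\ge2$, and

$$\frac{dm}{d\tau}=P(m)+o(1)(1+m^2),\qquad P(m)=-m^2+am-c_0.$$

The right side is negative when $m$ and $\tau$ are large, so $m$ is bounded. Any level that is not a root of $P$ can eventually be crossed in only one direction. Hence $m$ has a limit $m_\infty$. This limit is a root of $P$, since otherwise $dm/d\tau$ would tend to a nonzero number.

For $p=2$, it follows that $a^2\ge4c$. By Eq. (4), $\frac{d}{dt}(1/z)\to a-m_\infty$, which is the other root of $P$ and is positive. This proves Item 1.

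For $p>2$, we have $m_\infty\in\{0,a\}$. If $m_\infty=0$, then $\frac d{dt}(1/z)\to a$. If $m_\infty=a$, then $\frac d{dt}\lambda^{1-p}\to(p-1)ca^{-p}$ and $z\sim\lambda/a$. These are the alternatives in Item 2. ∎

### 3.2. Construction of Slow Trajectories

We now show that these necessary conditions are attained. Given a vector function $y(t)$, a *contact* is a time $t$ and a node $i$ at which $\lambda(t)>0$, $x(t)\le y(t)$ and $x_i(t)=y_i(t)$. At a contact, $\dot x_i\le F_i(GB,y)$, because $1-y_i\ge0$ and $Bx\le By$.

**Lemma 3.** *Let $p\ge2$ and $\lambda(t_0)>0$. Suppose that, for $t\ge t_0$ and as long as $\lambda>0$, the function $y$ is continuously differentiable and satisfies $\|y\|\le C\lambda$. If $x(t_0)<y(t_0)$ and $\dot x_i<\dot y_i$ at every contact, then the trajectory is slow and has order $t^{-1/(p-1)}$.*

*Proof.* A first contact would require $\dot x_i\ge\dot y_i$. Thus $x<y$ as long as $\lambda>0$. If $\lambda$ first vanished at a finite time, then $x$ would vanish there too, which is impossible. Hence $\lambda>0$ for all $t\ge t_0$, and $\mathcal R_\infty=1$ by Lemma 2. Since $\lambda/\|x\|\ge1/C$, Proposition 1 gives the order. ∎

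For a critical $\bar B$, the range of $-D+\bar B$ consists of the vectors orthogonal to $w$. By Eq. (3), we can therefore fix a vector $v$ with

$$\big((-D+\bar B)v\big)_i=d_iu_i^2-au_i\quad\text{for all }i. \tag{5}$$

**Proposition 2 (An open set of slow networks).** *Let $p\ge2$, and let $\bar B$ be critical with $a^2>4c_0$. Suppose that $B\in\mathcal B(\mathcal G)$ is sufficiently close to $\bar B$ and has $\mathcal R_0>1$. Then every trajectory with $\mathbf 0_n\ne x(0)\le x^*$ is slow and has order $t^{-1/(p-1)}$.*

*Proof.* Write $M=G(t)B$, and let $u(M),w(M)$ be the positive eigenvectors of $-D+M$. While $\lambda>0$, set

$$\zeta=\frac{2\lambda}a,\qquad y=\zeta u(M)+\zeta^2v.$$

In this proof, $o(1)$ refers to $M\to\bar B$. Near $\bar B$ we have $\mathbf 0_n<y<\mathbf 1_n$, and Eq. (5) gives

$$F_i(M,y)=\lambda\zeta u_i(M)+\zeta^2\big((-D+M)v\big)_i-y_i(My)_i=-\zeta^2\Big(\frac a2u_i+o(1)\Big). \tag{6}$$

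Whenever $x\le y$, we have $\dot M=O(\zeta^p)$ and

$$\dot\lambda=-\sum_j\alpha_jx_j^pw_j(M)(Mu(M))_j\ge-(c_0+o(1))\zeta^2.$$

Consequently

$$\dot y_i=\frac2a\dot\lambda\,u_i(M)+O(\zeta^{p+1})\ge-\zeta^2\Big(\frac{2c_0}au_i+o(1)\Big).$$

Since $2c_0/a<a/2$, there is a neighbourhood $\mathcal N$ of $\bar B$ on which $F(M,y)<\mathbf 0_n$, and on which $\dot x_i<\dot y_i$ at every contact.

If $B$ is close enough to $\bar B$, then every $GB$ with $g\in\Xi_n$ and $s(-D+GB)\ge0$ lies in $\mathcal N$. Otherwise, compactness would give $g\in\Xi_n$ with $G\bar B\ne\bar B$ and $s(-D+G\bar B)\ge0$, contrary to the strict monotonicity of $s$. Thus $M\in\mathcal N$ as long as $\lambda>0$.

It remains to check that $x^*<y(0)$. Suppose that $\mu=\max_jx_j^*/y_j(0)\ge1$, with the maximum attained at $i$. Then $0<1-x_i^*\le1-y_i(0)$ and $Bx^*\le\mu By(0)$. Hence

$$0=F_i(B,x^*)\le\mu F_i(B,y(0))<0,$$

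a contradiction. Lemma 3 now applies with $t_0=0$. ∎

The case of equality needs a different argument. We prescribe the limiting gains instead of the initial gains, which makes the closed loop order preserving.

**Proposition 3 (The borderline case).** *Let $p=2$, and let $\bar B$ be critical with $a^2=4c$. There exist $B$ and $x(0)$ satisfying Assumption 1 for which $\bar GB=\bar B$. In particular, this trajectory is slow.*

*Proof.* By Eq. (3), we can choose $v'$ with $((-D+\bar B)v')_i=cu_i-\alpha_id_iu_i^3$. Set

$$\zeta(t)=\frac2a\big(t^{-1}+t^{-3/2}\big),\qquad J(t)=\int_t^\infty\zeta^2,\qquad y=\zeta u+\zeta^2v+\zeta Jv'.$$

For a square-integrable vector function $\xi$, let $G_\xi(t)$ be the diagonal matrix with entries $\exp(\alpha_i\int_t^\infty\xi_i^2)$.

As $t\to\infty$, the entries of $G_y$ are $1+\alpha_iu_i^2J+O(t^{-2})$. The choices of $v$ and $v'$ then give

$$F(G_y\bar B,y)=\zeta(cJ-a\zeta)u+O(t^{-3}),\qquad \dot y=\dot\zeta u+O(t^{-3}).$$

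Since $cJ=t^{-1}+\frac43t^{-3/2}+O(t^{-2})$, we have

$$\zeta(cJ-a\zeta)=-\frac2a\Big(t^{-2}+\frac53t^{-5/2}\Big)+O(t^{-3}),\qquad \dot\zeta=-\frac2a\Big(t^{-2}+\frac32t^{-5/2}\Big).$$

As $3/2<5/3$, there is a $T$ such that $\mathbf 0_n<y<\mathbf 1_n$ and $\dot y>F(G_y\bar B,y)$ on $[T,\infty)$.

Starting from $\xi^0=\mathbf 0_n$, define functions on $[T,\infty)$ by

$$\dot\xi^{k+1}=F(G_{\xi^k}\bar B,\xi^{k+1}),\qquad \xi^{k+1}(T)=y(T).$$

The map $\xi\mapsto G_\xi$ is nondecreasing on nonnegative functions. Induction and the comparison principle therefore give $\xi^k\le\xi^{k+1}\le y$. By dominated convergence in the integral equations, the limit $x$ satisfies $\dot x=F(G_x\bar B,x)$ and $x(T)=y(T)$.

The entries of $G_x$ satisfy $\dot g_i=-\alpha_ix_i^2g_i$, exceed $1$ at time $T$, and tend to $1$. Set $B=G_x(T)\bar B$, divide each gain by its value at $T$, and move the time origin to $T$. The result is the required solution of Eq. (1). ∎

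### 3.3. The Cycle Condition

For a cycle $\mathcal C$, define

$$\Delta(\mathcal C)=\sum_{i\in\mathcal C}\Big(\frac4{d_i}-\frac1{\alpha_i}\Big).$$

The following theorem solves Problem 1.

**Theorem 1.** *Fix $\mathcal G$, $D$, $p$ and $\alpha_1,\dots,\alpha_n$, and consider Eq. (1) under Assumptions 1 and 2. The following statements are equivalent.*

1. *For every $B$ and $x(0)$, there holds $\mathcal R_\infty<1$, so that $x(t)\to\mathbf 0_n$ exponentially fast.*
2. *Either $p<2$, or $p=2$ and $\Delta(\mathcal C)\ge0$ for every cycle, with strict inequality for at least one cycle.*

*If $p>2$, or if $p=2$ and some cycle has $\Delta(\mathcal C)<0$, there is a nonempty open subset of $\mathcal B(\mathcal G)$ on which $\mathcal R_0>1$ and every trajectory with $\mathbf 0_n\ne x(0)\le x^*$ is slow and has order $t^{-1/(p-1)}$.*

*Proof.* For $p<2$, Proposition 1 excludes slow trajectories. For $p>2$, scale any matrix of $\mathcal B(\mathcal G)$ to be critical and apply Proposition 2. The resulting open set is nonempty, since it contains $(1+\epsilon)\bar B$ for small $\epsilon>0$.

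Now let $p=2$. Given a critical $\bar B$, put $f_{ij}=w_i\bar b_{ij}u_j$. The eigenvector equations show that $f$ is a circulation, positive on every edge, with $f_i=w_id_iu_i$. In terms of $f$,

$$\sum_i\frac{f_i}{d_i}=1,\qquad a=\sum_if_iu_i,\qquad c=\sum_if_i\alpha_iu_i^2. \tag{7}$$

Decompose $f$ into cycles with all $\mu_{\mathcal C}>0$. The Cauchy–Schwarz inequality gives

$$\frac{a^2}c\le\sum_i\frac{f_i}{\alpha_i}=4-\sum_{\mathcal C}\mu_{\mathcal C}\Delta(\mathcal C), \tag{8}$$

with equality when $u_i$ is proportional to $1/\alpha_i$. Under Item 2, every critical matrix therefore has $a^2<4c$. Proposition 1 and Lemma 2 yield Item 1.

For the converse, choose any coefficients $\mu_{\mathcal C}>0$, and scale them so that the resulting circulation has $\sum_if_i/d_i=1$. For any positive $u$ with $\mathbf 1_n^\top u=1$, define

$$w_i=\frac{f_i}{d_iu_i},\qquad \bar b_{ij}=\frac{f_{ij}}{w_iu_j}. \tag{9}$$

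Then $\bar B\in\mathcal B(\mathcal G)$, $\bar Bu=Du$, $w^\top\bar B=w^\top D$ and $w^\top u=1$. Thus $\bar B$ is critical and its circulation is $f$. Take $u_i$ proportional to $1/\alpha_i$, so that Eq. (8) is an equality.

If some cycle has $\Delta(\mathcal C)<0$, make its coefficient large relative to the others. Then $a^2>4c$, and Proposition 2 applies. If every cycle has $\Delta(\mathcal C)=0$, then $a^2=4c$, and Proposition 3 applies. In both cases Item 1 fails. ∎

**Remark 1 (A local design rule).** For $p=2$, the rule $\alpha_i>d_i/4$ guarantees exponential elimination on every strongly connected network, and each node needs only an upper bound on its own recovery rate. If all nodes have self-loops, the exact condition is $\alpha_i\ge d_i/4$ for all $i$, with at least one strict inequality. On a general graph, the condition can be checked in polynomial time by two negative-cycle searches [11]. △

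**Remark 2 (Partial network control).** Let $p\ge2$ be an integer, and let $\alpha_i=0$ on a nonempty proper subset of the nodes. By [5, Theorem 4], we still have $x\to\mathbf 0_n$ and $\bar g>\mathbf 0_n$ if the uncontrolled principal block of $-D+B$ is Hurwitz. However, no tuning guarantees exponential convergence for all such $B$.

To see this, let $u$ in Eq. (9) concentrate on an uncontrolled node $k$. By Eq. (7), $a\to f_k>0$ and $c\to0$, so we can arrange $a^2>4c_0$. The uncontrolled block is Hurwitz near $\bar B$, because it is a proper principal submatrix. The proofs of Lemmas 2 and 3 and Propositions 1 and 2 then apply, with the cited theorem replacing Lemma 1. In Proposition 1, it suffices that the weights are nonnegative and not all zero. △

### 3.4. A Rate Independent of the Network

Theorem 1 gives no estimate of the exponential rate. We now obtain one when control is applied to an established disease.

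**Theorem 2.** *Consider Eq. (1) under Assumptions 1 and 2, with $p=2$. Suppose that $\theta>1$ and $\Psi\ge0$ satisfy*

$$\sum_{l=1}^k\Big(\frac1{\alpha_{i_l}}-\frac4{\theta d_{i_l}}\Big)\le\Psi\quad\text{for every walk }i_1,\dots,i_k. \tag{10}$$

*Suppose also that $x(0)\in[\eta,1-\eta]^n$ for some $\eta>0$, and that $\dot x(0)\le\mathbf 0_n$. Then there is a $\delta>0$, depending only on $\theta,\Psi,\eta,d_-,d_+$, such that*

$$x_i(t)\le x_i(0)e^{-\delta(t-1)}\quad\text{for all }i\text{ and }t\ge1,\qquad \mathcal R_\infty\le1-\frac\delta{d_+}.$$

The condition on $\dot x(0)$ holds at $x(0)=x^*$. If $\alpha_i\ge\theta d_i/4$ for all $i$, then Eq. (10) holds with $\Psi=0$, so $\delta$ is independent of $n$, $\mathcal G$ and $B$. More generally, if every $\Delta(\mathcal C)$ is positive, then Eq. (10) holds for $\theta$ close to $1$ and $\Psi=\sum_i1/\alpha_i$, since a walk decomposes into a path and cycles.

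*Proof.* We track the nodal decay rates $r_i=-\dot x_i/x_i$. We first bound them below by a multiple of $1/t$ that is large enough to make $\|x\|$ integrable. Integrability then keeps them away from zero. All constants depend only on the five stated parameters.

By Eq. (1), $d_i-r_i=(1-x_i)g_i(Bx)_i/x_i>0$. Logarithmic differentiation gives

$$\dot r_i=(d_i-r_i)(h_i+\hat r_i-r_i), \tag{11}$$

where

$$h_i=\alpha_ix_i^2-\frac{x_ir_i}{1-x_i},\qquad \hat r_i=\frac{\sum_jb_{ij}x_jr_j}{\sum_jb_{ij}x_j}.$$

The matrix $B$ enters only through the weighted average $\hat r_i$. The function $r=\min_ir_i$ is locally Lipschitz, and for almost every $t$ and any minimising node $i$,

$$\dot r\ge(d_i-r)h_i. \tag{12}$$

*Step 1: a positive rate at time $1$.* The right side of Eq. (12) is positive when $r\le0$. Since $r(0)\ge0$, we have $r\ge0$ throughout. Thus $x$ is nonincreasing, and $x_i\le1-\eta$.

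Walks with one node give $\alpha_i\ge\alpha_-:=(\Psi+4/d_-)^{-1}$. On $[0,1]$, we have $x_i\ge\eta_1:=\eta e^{-d_+}$. Whenever $r\le\alpha_-\eta\eta_1/2$ on this interval, a minimising node has $h_i\ge\alpha_-\eta_1^2/2$ and $d_i-r\ge d_-/2$. Therefore

$$r(1)\ge r_*:=\min\Big\{\frac{\alpha_-\eta\eta_1}2,\ \frac{d_-\alpha_-\eta_1^2}4\Big\}.$$

*Step 2: integrable decay.* Put $e_i=1/(4\alpha_i)-1/(\theta d_i)$. Let $\psi_j$ be the supremum of $e_{i_1}+\dots+e_{i_k}$ over all walks $j,i_1,\dots,i_k$ with $k\ge0$. By Eq. (10),

$$0\le\psi_j\le\Psi/4,\qquad \psi_j-\psi_i\ge e_i\quad\text{for every edge }(j,i).$$

For a small constant $\ell_0>0$ and $t\ge1$, define

$$\ell(t)=\Big(\frac1{\ell_0}+\frac{t-1}{\sqrt\theta}\Big)^{-1},\qquad \ell_i=\ell+\psi_i\ell^2.$$

For small $\ell_0$, we have $\ell_i(1)<r_*$. We claim that $r_i>\ell_i$ for all $i$ and all $t\ge1$. Otherwise, at the first time of failure, $r_i=\ell_i$ for some $i$ and $r_j\ge\ell_j$ for all $j$. At that time,

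$$\hat r_i-r_i\ge e_i\ell^2.$$

If $h_i<0$, then $x_i<r_i/(\alpha_-\eta)\le C\ell$, and completing the square gives

$$h_i\ge-\frac{r_i^2}{4\alpha_i(1-x_i)^2}\ge-\frac{\ell^2}{4\alpha_i}-C\ell^3.$$

The final bound also holds if $h_i\ge0$. Since $0<d_i-r_i\le d_i$, Eq. (11) yields

$$\dot r_i\ge-\frac{\ell^2}\theta-C\ell^3>-\frac{\ell^2}{\sqrt\theta}\ge\dot\ell_i$$

for small $\ell_0$. This is impossible at a first time of failure, and the claim follows. Integrating $r_i\ge\ell$, we obtain

$$\|x(t)\|\le\Big(1+\frac{\ell_0(t-1)}{\sqrt\theta}\Big)^{-\sqrt\theta},\qquad \int_1^\infty\|x\|\,dt\le L:=\frac{\sqrt\theta}{\ell_0(\sqrt\theta-1)}.$$

*Step 3: exponential decay.* Eq. (12) implies $\dot r\ge-(d_+/\eta)\|x\|r$. Hence

$$r(t)\ge\delta:=r_*e^{-d_+L/\eta}\quad\text{for }t\ge1,$$

which proves the bound on $x$. By Lemma 2, $s(\bar Q)\le-\delta$. The positive right eigenvector of $\bar Q$ therefore satisfies $D^{-1}\bar GBu\le(1-\delta/d_+)u$, which proves the bound on $\mathcal R_\infty$. ∎

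The constant $4$ in Eq. (10) cannot be increased. If $\alpha_i=\theta d_i/4$ with $\theta<1$, Theorem 1 gives networks on which the trajectory from $x^*$ has order $1/t$.

### 3.5. Examples

Take $p=2$ and two populations that infect only each other, with $d_1=d_2=1$. There is one cycle, so exponential elimination is guaranteed exactly when $1/\alpha_1+1/\alpha_2<8$. The tuning $(\alpha_1,\alpha_2)=(1/7,2)$ meets this condition although $\alpha_1<d_1/4$. Thus a fast node can compensate for a slow one on the same cycle.

The tuning $(1/10,1)$ violates the condition, and Eq. (9) gives

$$\bar B=\begin{bmatrix}0&10\\1/10&0\end{bmatrix},\qquad u=\frac1{11}\begin{bmatrix}10\\1\end{bmatrix},\qquad a=\frac12,\qquad c=\frac1{22}.$$

Here $a^2>4c$. For $B=(1+\epsilon)\bar B$ with small $\epsilon>0$, every nonzero initial state below $x^*$ produces decay of order $1/t$.

The simulation with $p=2$ in [5] used $D=I_{107}$ and drew the $\alpha_i$ from $[0.01,2]$, a range containing values below $1/4$. By Theorem 1, the limit $\mathcal R_\infty=1$ suggested there would be impossible if every $\alpha_i$ exceeded $1/4$.

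## 4. Slow Elimination on a Given Network

The slow trajectories of Section 3 were constructed on nearly critical networks. We now show that slow convergence also occurs far from criticality.

**Problem 2.** For $p\ge2$, find conditions on the network and the tuning under which every nonzero initial state produces a slow trajectory.

### 4.1. Infection Rate Control

Call a nonempty set $\mathcal S\subseteq\mathcal V$ *self-sustaining* if it induces a strongly connected subgraph and the corresponding principal submatrices satisfy $s(-D_{\mathcal S}+B_{\mathcal S})>0$. Examples are $\mathcal V$ itself and any single node $k$ with $b_{kk}>d_k$.

**Theorem 3.** *Consider Eq. (1) under Assumption 1, with $p\ge2$. Fix a self-sustaining set $\mathcal S$ and positive numbers $\hat\alpha_1,\dots,\hat\alpha_n$. Let $\alpha_i=\epsilon\hat\alpha_i$ for $i\in\mathcal S$, and $\alpha_i=\hat\alpha_i$ otherwise. There is an $\epsilon_0>0$, independent of $x(0)$, such that for $0<\epsilon\le\epsilon_0$ every trajectory is slow and has order $t^{-1/(p-1)}$.*

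*Proof.* We show that the gains outside $\mathcal S$ become small while $\lambda$ is still bounded away from zero. From then on all gains move slowly, and Lemma 3 applies. We take $\epsilon\le1$, and all constants are independent of $\epsilon$ and $x(0)$.

*Step 1: the gains.* Put $E_i(t)=\int_0^tx_i^p$. Lemma 1 gives $E_i\le C/\epsilon$. Hence there is a $\gamma_0>0$ with $g_i(t)\ge\gamma_0$ for all $i\in\mathcal S$ and all $t$.

Let $k=d_++b_+$. For an edge $(j,i)$, Eq. (2) applied at $j$ and then at $i$ gives

$$x_i(\sigma+1)\ge e^{-k}b_{ij}\,g_i(\sigma+1)\,x_j(\sigma).$$

For $\sigma+1\le t$, we have $g_i(\sigma+1)\ge e^{-\hat\alpha_iE_i(t)}$. Taking $p$th powers and integrating yields

$$E_j(t)\le1+\Big(\frac{e^{k+\hat\alpha_iE_i(t)}}{b_{ij}}\Big)^pE_i(t).$$

By composing these bounds along paths, we obtain a finite nondecreasing function $H$, independent of $\epsilon$ and $x(0)$, such that

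$$\max_jE_j(t)\le H\big(\min_iE_i(t)\big). \tag{13}$$

Set $\lambda_0=s(-D_{\mathcal S}+B_{\mathcal S})/2$, and choose $\gamma_1\in(0,1)$ with $s(-D_{\mathcal S}+\gamma_1B_{\mathcal S})\ge\lambda_0$. As long as $g_i\ge\gamma_1$ on $\mathcal S$, we have $\lambda\ge\lambda_0$. Since $s(\bar Q)\le0$, there is a first time $t_0$ at which $\min_{i\in\mathcal S}g_i=\gamma_1$. At that time,

$$\lambda(t_0)\ge\lambda_0,\qquad \max_jE_j(t_0)\ge\frac{\log(1/\gamma_1)}{\epsilon\max_j\hat\alpha_j}.$$

By Eq. (13), $\min_iE_i(t_0)\to\infty$ as $\epsilon\to0$, uniformly in $x(0)$. Thus, for any prescribed $\omega\in(0,\gamma]$ and all sufficiently small $\epsilon$,

$$g_j(t)\le\omega\quad\text{for all }j\notin\mathcal S\text{ and }t\ge t_0. \tag{14}$$

*Step 2: the eigenvectors.* Consider the compact set

$$\Gamma=\{g\in\Xi_n:\ g_i\ge\gamma_0\text{ on }\mathcal S,\ \ g_j\le\gamma\text{ off }\mathcal S,\ \ s(-D+GB)\ge0\}.$$

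It does not depend on $\omega$, and it contains $g(t)$ for $t\ge t_0$ as long as $\lambda>0$.

For $g\in\Gamma$, put $-D+GB$ in block triangular form with irreducible diagonal blocks. One block contains $\mathcal S$. Every other block has row sums at most $-d_-/2$, and is therefore Hurwitz. Hence $s(-D+GB)$ is a simple eigenvalue, and all other eigenvalues have smaller real part.

Let $u(g)$ be its nonnegative right eigenvector, with $\mathbf 1_n^\top u(g)=1$. This vector cannot vanish on all of $\mathcal S$, since the principal submatrix outside $\mathcal S$ is Hurwitz. It is then positive on $\mathcal S$, by the eigenvector equation and strong connectivity. Smooth dependence and compactness give constants $u_0>0$ and $C$ such that, while $g(t)\in\Gamma$,

$$u_i\ge u_0\ \text{ for }i\in\mathcal S,\qquad |\dot\lambda|+\|\dot u\|\le C\|\dot g\|. \tag{15}$$

*Step 3: the barrier.* Let $\chi$ be the indicator vector of $\mathcal V\setminus\mathcal S$, and put $\nu=d_-u_0^2/(4b_+)\le u_0^2/4$. Choose $K$ with $1/K\le\nu d_-/4$ and $\nu K^2\lambda_0^2>1$. Define

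$$\zeta=K\lambda,\qquad y=\zeta u(g)+\nu\zeta^2\chi.$$

Then $y(t_0)>\mathbf 1_n\ge x(t_0)$. Also $\|y\|\le C\zeta$, because $\lambda$ is bounded.

At a contact with $i\in\mathcal S$, we have $g_i(By)_i\ge\zeta(d_i+\lambda)u_i\ge\zeta d_-u_0$. Hence

$$\dot x_i\le\lambda\zeta u_i+\nu\zeta^2b_+-\zeta^2d_-u_0^2\le-\tfrac12d_-u_0^2\zeta^2\le-\tfrac14\nu d_-\zeta^2.$$

At a contact with $i\notin\mathcal S$, we drop the nonlinear term to obtain

$$\dot x_i\le\lambda\zeta u_i+\nu\zeta^2(-d_i+\gamma b_+)\le-\tfrac14\nu d_-\zeta^2.$$

On the other hand, Eqs. (14) and (15), together with $\|x\|^p\le\|x\|^2\le\|y\|^2$, give

$$\|\dot y\|\le C\|\dot g\|\le C\max\{\epsilon,\omega\}\zeta^2,$$

where $C$ is independent of $\omega$. Choose first $\omega$ and then $\epsilon_0$ so that Eq. (14) holds and $C\max\{\epsilon_0,\omega\}<\nu d_-/4$. Then $\dot x_i<\dot y_i$ at every contact, and Lemma 3 completes the proof. ∎

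### 4.2. Recovery Rate Control

The second controller of [5] is

$$\dot x=-DGx+(I_n-X)Bx,\qquad \dot g_i=\alpha_ix_i^p,\qquad g_i(0)=1. \tag{16}$$

Here $\mathcal R_\infty=\rho((D\bar G)^{-1}B)$, and slow again means $\mathcal R_\infty=1$. At $p=2$, this controller behaves differently from infection rate control.

**Theorem 4.** *Consider Eq. (16) under Assumptions 1 and 2.*

1. *If $p<2$, then $\mathcal R_\infty<1$ and elimination is exponential.*
2. *If $p\ge2$, fix $D$, any tuning $\alpha_1,\dots,\alpha_n$, and any $B_0\in\mathcal B(\mathcal G)$. There is a $\beta_0$, independent of $x(0)$, such that for $B=\beta B_0$ with $\beta\ge\beta_0$, every trajectory is slow and has order $t^{-1/(p-1)}$.*

*Proof.* Write $B=\beta B_0$ with $\beta\ge1$, taking $\beta=1$ for Item 1. Multiply time by $\beta$ and divide the gains by $\beta$. Keeping the same symbols, the system becomes

$$\dot x=-DGx+(I_n-X)B_0x,\qquad \dot g_i=\beta^{-2}\alpha_ix_i^p,\qquad g_i(0)=1/\beta.$$

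This changes neither $\mathcal R_\infty$ nor the order of decay. Now let $b_+$ be the largest row sum of $B_0$, and let $\lambda=s(-DG+B_0)$.

Until $g_i$ reaches $2b_+/d_-$, the integral of $x_i^p$ is at most $2b_+\beta^2/(d_-\alpha_i)$. Afterwards, $\dot x_i\le-2b_+x_i+(B_0x)_i$. The convolution estimate in Lemma 1 therefore gives $\int_0^\infty x_i^p\,dt\le C\beta^2$. Hence $x\to\mathbf 0_n$, and the gains converge within a cube $\Gamma=[0,g_+]^n$ independent of $\beta$ and $x(0)$. The proof of Lemma 2 now applies with $\bar Q=-D\bar G+B_0$.

Consider a slow trajectory. In the notation of the proof of Proposition 1,

$$\dot z=\sum_iw_id_i(\bar g_i-g_i)x_i-\sum_iw_ix_i(B_0x)_i,$$

$$\lambda\,w^\top u(t)=\sum_iw_id_i(\bar g_i-g_i)u_i(t),\qquad \dot\lambda=-\beta^{-2}\sum_i\alpha_id_iw_i(t)u_i(t)x_i^p.$$

The weights $w_id_i(\bar g_i-g_i)$ are positive. Thus Eq. (4) holds, with

$$a=\sum_iw_iu_i(B_0u)_i,\qquad c=\beta^{-2}\sum_i\alpha_id_iw_iu_i^{p+1}.$$

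The rest of that proof uses only Eq. (4), $\lambda>0$, $z\to0$ and $x/z\to u$. The conclusions of Proposition 1 and Lemma 3 therefore hold here too. This proves Item 1.

For Item 2, observe that $-DG+B_0$ is irreducible for every $g\in\Gamma$. Its spectral abscissa and positive eigenvector $u(g)$ are smooth on $\Gamma$. By compactness, there are $u_0,\mu>0$ with $u_i\ge u_0$ and $u_i(B_0u)_i\ge\mu$ on $\Gamma$, for all $i$.

For large $\beta$, we have $\lambda(0)\ge\lambda_0:=\rho(B_0)/2>0$. Choose $K\ge2/\mu$ with $K\lambda_0u_0>1$, and put $\zeta=K\lambda$ and $y=\zeta u(g)$. Then $y(0)>\mathbf 1_n$. At a contact,

$$\dot x_i\le\lambda\zeta u_i-\zeta^2u_i(B_0u)_i\le-\tfrac12\mu\zeta^2,\qquad \|\dot y\|\le C\beta^{-2}\|x\|^p\le C\beta^{-2}\zeta^2,$$

with $C$ independent of $\beta$ and $x(0)$. For large $\beta$, this gives $\dot x_i<\dot y_i$, and Lemma 3 proves Item 2. ∎

## 5. Conclusion

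We determined when the adaptive-gain controllers of [5], applied at every node with a common exponent $p\ge1$, guarantee exponential elimination of an SIS epidemic on a strongly connected graph. Both controllers do so for $p<2$, and neither does for $p>2$. At $p=2$, infection rate control does so exactly under a cycle condition with constant $4$, while recovery rate control does so for no tuning. Whenever convergence is not exponential, the cumulative infection is infinite at every node.

Several questions remain. Theorem 2 requires an initial state that is bounded away from $0$ and $1$ and at which no infected fraction is increasing, and we have not optimised its constant $\delta$. Quantitative bounds for growing outbreaks would be useful. When the cycle condition fails, we have also not located the exact boundary between slow and exponential trajectories on a given network.
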